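# Best-Subset Selection for Distributed Generalized Linear Models: A Sharp Signal Threshold for Communication Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed best-subset selection has been extended from least squares to generalized linear models, with the aim of matching a pooled analysis while sending only a few vectors per machine. We determine the signal strength up to which this aim is attainable. Suppose that $N$ observations with $p$ bounded covariates are stored on $m$ machines, and let $R$ bound the $\ell_1$ norm of the coefficients. For logistic and Poisson regression with polylogarithmic sparsity and design eigenvalues bounded below by an inverse polylogarithm, the worst-case communication cost jumps at $R=\log N\pm O(\log\log N)$. Below this level, $\tilde O(mp)$ bits attain the pooled rate, however small the local samples are. Above it, every protocol needs $\tilde\Omega(Np)$ bits, essentially the raw data. This holds for any number of rounds and for i.i.d. data from a correctly specified model whose active set pooled selection recovers. Linear regression has no such threshold. We also determine what larger models buy in logistic regression. Selecting $\tilde O(R)$ times too many variables restores communication efficiency for every design, while a factor of order $(R/\log N)^{1-\varepsilon}$ does not suffice within the same $\ell_1$ ball.

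**Key words and phrases:** Best-subset selection, Communication complexity, Distributed statistical learning, Generalized linear models, Phase transition.

## 1. Introduction

### 1.1 Literature Review

Hospitals, laboratories and banks often want a small regression model for a binary or count outcome, fitted to records that cannot be brought to one place. Best-subset selection gives such a model when the records are pooled. The basic question for the distributed version is whether it can do so without moving the records.

#### 1.1.1 Distributed sparse estimation: algorithms and lower bounds

Averaged debiased estimators (Battey et al. 2018) and surrogate likelihood methods (Wang et al. 2017; Jordan et al. 2019; Fan et al. 2023) reach the pooled rate with $O(p)$ numbers per machine in each round. Lan et al. (2024) combined the surrogate likelihood with the splicing method of Zhu et al. (2020) to select exactly $s$ variables in linear regression. Lin et al. (2025), the starting point of this paper, extended that approach to generalized linear models (GLMs). They named the trade-off between communication and accuracy as a topic for further work.

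Analyses in this line need the likelihood of a single machine to be well curved. In logistic and Poisson regression, however, the variance of a response can decay exponentially in its linear predictor. It has been unclear whether the resulting dependence on signal strength belongs to the proofs, to the algorithms, or to the problem.

Known lower bounds do not decide this. The bounds of Zhang et al. (2013) for linear and probit regression, Braverman et al. (2016) for sparse linear regression, and Barnes & Özgür (2019) for logistic regression require at most about one $p$-vector per machine.

#### 1.1.2 Sparse classifiers, sketches and covering problems

Mai et al. (2023) showed that sparse least squares can be sketched for every design. Their sketches for the logistic loss grow with a data-dependent complexity parameter, and their lower bounds concern oblivious sketches and row sampling.

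The closest impossibility results come from communication complexity. Set cover is expensive for arbitrary protocols (Nisan 2002; Assadi 2017). Kane et al. (2019) exhibited classes for which returning a member of the class is exponentially more expensive than predicting well. We take from this work the idea that finding a sparse separating rule can encode set disjointness. These results concern adversarially split combinatorial inputs. They do not say whether, or at what signal strength, a correctly specified GLM with i.i.d. data is affected.

### 1.2 Our Results and Contributions

Our main result, Theorem 4, locates the boundary of communication-efficient best-subset selection.

| Model | Signal strength | Bits for the pooled rate with $s$ variables |
|---|---|---|
| Linear | any $R\le N$ | $\tilde O(mp)$ suffice |
| Logistic, Poisson | $R\le\log N-C\log\log N$ | $\tilde O(mp)$ suffice |
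| Logistic, Poisson | $R\ge\log N+C\log\log N$ | $\tilde\Omega(Np)$ are necessary |

First, we give an algorithm that needs only the *pooled* Fisher information to identify the model. It requires no minimum local sample size, no similarity between machines and no bound on a condition number.

Secondly, we prove a lower bound for all interactive protocols. Up to logarithms, it exceeds the $mp$ scale of the earlier bounds by a factor of the local sample size.

Thirdly, we show that the obstruction survives a large relaxation of the sparsity constraint. The factor by which an efficient protocol must enlarge the model is, in the worst case, essentially $R$.

### 1.3 Organization and Notation

Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary materials that follow.

Write $\mathbb B(s,R)=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|_1\le R\}$ and $[q]=\{1,\dots,q\}$. Logarithms are natural unless marked. The constants $c,C$, and those hidden in $\lesssim$, are universal unless stated otherwise. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$. We assume $N\ge20$, $R\ge1$ and $m\le N$.

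## 2. Methodology and Algorithm

### 2.1 Problem Setup and Communication Model

Machine $k$ stores $\{(x_i,y_i)\}_{i\in M_k}$, where $M_1,\dots,M_m$ partition $[N]$. Given the covariates, the responses are independent with densities $\exp\{y\theta_i^*-b(\theta_i^*)\}$ with respect to a base measure, where $\theta_i^*=x_i^\top\beta^*$. The active set is $\mathcal A^*=\operatorname{supp}(\beta^*)$. We impose two conditions throughout.

**(A1)** The function $b$ is finite on $\mathbb R$, with $b''>0$ and $|b'''|\le b''$.

**(A2)** $\|x_i\|_\infty\le1$ for all $i$, and $\beta^*\in\mathbb B(s,R)$.

Linear, logistic and Poisson regression satisfy (A1). Define
$$\mathcal L(\beta)=\sum_{i=1}^N\{b(x_i^\top\beta)-y_ix_i^\top\beta\},\qquad Q_\beta(v)=\sum_{i=1}^Nb''(x_i^\top\beta)(x_i^\top v)^2 .$$
*Pooled best-subset selection* minimizes $\mathcal L$ over $\mathbb B(s,R)$. We measure prediction error by
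$$D(\beta)=\sum_{i=1}^N d(x_i^\top\beta,\theta_i^*),\qquad d(\theta,\theta')=\frac{b(\theta)+b(\theta')}2-b\Big(\frac{\theta+\theta'}2\Big).$$
Here $d$ is minus the logarithm of the Hellinger affinity between the two response laws. It equals $(\theta-\theta')^2/8$ in linear regression. The error per observation is $D/N$.

In a *protocol*, the machines write bits on a public board. The board determines who writes next and when the protocol ends. Each bit may depend on the board, the writer's data and random coins. Machine 1 then computes $\hat\beta$ from the board and its own data. The cost is the maximal total number of bits written. Rounds and computation are unrestricted.

### 2.2 A Sketched Selection Algorithm

Set
$$\bar b=\max\Big\{1,\sup_{|\theta|\le R}b''(\theta)\Big\},\qquad \ell=\log(NpR\bar b),\qquad G=2N^2R\bar b .$$
Thus $\ell=\log(NpR)$ for linear and logistic regression. Let $\mathcal G$ be the set of vectors in $\mathbb B(s,R)$ whose coordinates are multiples of $2/(sG)$.

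In a *query at $\beta$*, machine $k$ writes its local gradient, truncated to $[-G,G]^p$, together with the matrix
$$r_0^{-1/2}\sum_{i\in M_k}b''(x_i^\top\beta)^{1/2}\epsilon_ix_i^\top .$$
The $\epsilon_i\in\{\pm1\}^{r_0}$ are fresh random signs, $r_0=\lceil Cs\ell\rceil$, and every number is rounded to $O(\ell)$ bits. Summing over machines gives a vector $\hat g$ and a matrix $\hat A$. Put $\hat Q(v)=\|\hat Av\|_2^2$.

---

**Algorithm 1** Distributed best-subset selection by growing, pruning and refining.

**Input:** $s$ and $R$. Set $\tau=1/(10R)$, $T=\lceil10R\log(GR)\rceil$, $T'=\lceil\log_2(GR)\rceil$ and $\beta_0=0$.

**Stage 1: Growing.** For $t=0,\dots,T-1$, query at $\beta_t$ and set
$$h_t\in\arg\min_{h\in\mathcal G}\{\langle\hat g,h-\beta_t\rangle+2\tau\hat Q(h-\beta_t)\},\qquad\beta_{t+1}=(1-\tau)\beta_t+\tau h_t .$$

**Stage 2: Pruning.** Query at $\beta_T$ and set
$$h^{(0)}\in\arg\min_{h\in\mathcal G}\hat Q(h-\beta_T),\qquad \mathcal G_0=\{h\in\mathcal G:\|h-h^{(0)}\|_1\le1/400\}.$$

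**Stage 3: Refining.** For $t=0,\dots,T'-1$, query at $h^{(t)}$ and set
$$h^{(t+1)}\in\arg\min_{h\in\mathcal G_0}\{\langle\hat g,h-h^{(t)}\rangle+\tfrac12\hat Q(h-h^{(t)})\}.$$

**Output:** $\hat\beta=h^{(T')}$.

---

**Remark 1.** The algorithm uses $O(R\ell)$ rounds and $O(mpsR\ell^3)$ bits. Each minimization is a sparse quadratic problem, which we solve by enumeration.

**Remark 2.** Stage 1 combines a Frank–Wolfe step (see Bellet et al. 2015 for a distributed version) with Newton damping under (A1) (Bach 2010; Karimireddy et al. 2018). Stage 3 adapts the iterative Hessian sketch of Pilanci & Wainwright (2016).

## 3. Theoretical Properties

In the first three statements, the covariates and the partition are fixed and arbitrary. We begin with the benchmark, which follows from a standard argument (Barron & Cover 1991).

**Proposition 1.** *With probability at least $1-2/N$, pooled best-subset selection satisfies $D\lesssim s\ell$.*

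No curvature condition is needed for pooled selection. The same is true of a distributed method that may select more variables.

**Theorem 1.** *The output of Stage 1 lies in $\mathbb B(sT,R)$, where $T\lesssim R\ell$. With probability at least $1-3/N$, it satisfies $D(\beta_T)\lesssim sT\ell$.*

This is the pooled rate for a model with $sT$ variables. To return to $s$ variables we use one more condition.

**(A3)** $Q_{\beta^*}(v)\ge\lambda\|v\|_2^2$ for all $2s$-sparse $v$, where $\lambda\ge C_0s^2R^3\ell^2$ and $C_0$ is a large universal constant.

Note that $Q_{\beta^*}$ is a sum over all $N$ observations, so $\lambda$ is of order $N$ in the classical setting.

**Theorem 2.** *Under (A3), with probability at least $1-5/N$, Algorithm 1 returns an $s$-sparse vector with*
$$D(\hat\beta)\le Cs\ell,\qquad\|\hat\beta-\beta^*\|_2^2\le Cs\ell/\lambda .$$
*If also $|\mathcal A^*|=s$ and $\min_{j\in\mathcal A^*}|\beta_j^*|^2>Cs\ell/\lambda$, then $\operatorname{supp}(\hat\beta)=\mathcal A^*$ on the same event.*

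*In linear regression, (A3) can be dropped for the bound on $D$. It suffices to run Stage 3 alone, with $h^{(0)}=0$ and $\mathcal G_0=\mathcal G$, at a cost of $O(mps\ell^3)$ bits.*

We now show that the last assertion fails for other GLMs, whatever the protocol. From here on, the observations are i.i.d. and each machine holds $n=N/m$ of them. For a given response family, let $\mathcal P(s,R,\varphi)$ be the set of laws of $(x,y)$ that satisfy (A2) and $\mathbb E\,xx^\top\succeq\varphi I$.

**Theorem 3.** *Consider logistic or Poisson regression. Let $g\ge1$ and $q\ge2$ be integers and put $U=q^g$. Suppose that $s\ge g+1$, $p\ge2(gq+s)$, $0<\varphi\le1/(64s)$, and*
$$\max(n,s^3,10^5)\le U\le\frac{cN}{\log N\,\log(Np)},\qquad R\ge1+\frac{\log(100N)+g\log(200gN/U)}{1-4\sqrt\varphi}.$$
*For every protocol with $s$-sparse output and cost at most $cUp$, there is a law in $\mathcal P(s,R,\varphi)$ with $|\mathcal A^*|=s$ such that*
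$$\mathbb P\Big\{\operatorname{supp}(\hat\beta)\ne\mathcal A^*\ \text{ and }\ \frac{D(\hat\beta)}N\ge\frac c{U\log N}\Big\}\ge\frac34 .$$
*Under the same law, with probability at least $1-1/N$, every $s$-sparse $\beta$ with $D(\beta)/N<c/(U\log N)$ has support $\mathcal A^*$.*

For example, take $g=1$, $p\ge N$, $\varphi=1/(64s\log^2N)$ and $R\ge2\log N+3$. For a budget of $B$ bits, choose $U\asymp n+B/p$ within the permitted range. The error per observation is then at least of order $1/\{(n+B/p)\log N\}$. Up to logarithms and the factor $s$, this is the pooled rate for a sample made of one machine's data and $B/p$ forwarded observations.

The phenomenon does not require one very large coefficient. With $q=2$ and $N/U$ polylogarithmic, every coefficient in the construction is $O(\log\log N)$.

Theorems 2 and 3 meet at $R=\log N$.

**Theorem 4 (Sharp threshold).** *Consider logistic or Poisson regression and fix an integer $K\ge1$. Suppose that*
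$$K+2\le s\le(\log N)^K,\qquad N^{1/K}\le p\le e^{(\log N)^K},\qquad m\ge(\log N)^{2K+4},\qquad R\le2\log N,$$
*and let $\mathcal P=\mathcal P(s,R,1/(64s\log^2N))$. There is a constant $C=C(K)$ such that the following holds for all large $N$.*

*(1) Let $R\le\log N-C\log\log N$. Algorithm 1 costs at most $mp(\log N)^C$ bits. Under every law in $\mathcal P$, it has $D(\hat\beta)\le Cs\log p$ with probability at least $1-6/N$.*

*(2) Let $R\ge\log N+C\log\log N$. Take any protocol with $s$-sparse output and cost at most $Np/(\log N)^C$. Under some law in $\mathcal P$, with probability at least $3/4$, it selects the wrong subset and has $D(\hat\beta)\ge s\log p\,\log N$. Under that law, pooled best-subset selection has $D\le Cs\log p$ and selects $\mathcal A^*$ with probability at least $1-3/N$.*

The hard laws in (2) have $\|\beta^*\|_1=\log N+O(\log\log N)$. By the argument for (1), they satisfy the inequality in (A3) with $\lambda\ge(\log N)^{-O(1)}$. Hence the size of $\lambda$ required by (A3) is optimal in this regime, up to logarithmic factors.

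The last result shows that a moderate number of extra variables does not remove the barrier.

**Theorem 5.** *Consider logistic regression. For each $\varepsilon\in(0,1/2)$ there is $c\in(0,\varepsilon/6)$ such that the following holds for all large $N$ and all $n\le N^{1-\varepsilon}$.*

*(1) Let $100\log N\le R\le N^c$ and $\alpha=(R/\log N)^{1-\varepsilon}/100$. There are $s<p\le N^{\varepsilon/20}$ such that every protocol with output in $\mathbb B(\alpha s,R)$ and cost at most $N^{1-\varepsilon}$ has*
$$\mathbb P\{D(\hat\beta)\ge N^{\varepsilon/3}\}\ge3/4$$
*under some law in $\mathcal P(s,R,0)$.*

*(2) For $R=N^{\varepsilon/6}$, the same conclusion holds for outputs of arbitrary norm with at most $N^{c/2}s$ nonzero coordinates.*

In both parts, pooled selection and Stage 1 have $D\le N^{\varepsilon/4}$ with high probability. Stage 1 costs at most $mN^{\varepsilon}$ bits, stays in the $\ell_1$ ball, and enlarges the model by a factor $O(R\log N)$. Part (1) therefore shows that the exponent of $R$ in Theorem 1 is optimal. Part (2) shows that even polynomially many extra variables, with unrestricted coefficients, can be insufficient.

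## 4. Discussion

Pooled selection in a GLM and distributed selection in a linear model both work for every design. Distributed selection in logistic and Poisson models does not. Its worst-case cost rises from a few vectors per machine to the whole data set within a window of width $O(\log\log N)$ in signal strength. This is consistent with existing guarantees that assume $b''$ is bounded away from zero. It shows that no change of algorithm can dispense with curvature altogether.

The results have three limits. The lower bounds are worst-case over designs, and we claim no such barrier for independent covariates. The narrow window uses an eigenvalue bound $\varphi$ that decays polylogarithmically; for fixed $s$ and fixed small $\varphi$, our bounds leave a window of width $O(\sqrt\varphi\log N)$. Finally, Algorithm 1 runs in time exponential in $s$. A polynomial-time counterpart, and the exact trade-off between error and cost for $\log N<R<2\log N$, remain open.

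## Supplementary Materials

### S1. Preliminary Lemmas and Proof of Proposition 1

Put $\Lambda=4s\ell$. Since $|\mathcal G|\le p^s(sGR+1)^s$, we have $\log(N|\mathcal G|)\le\Lambda$. Rounding toward zero maps $\mathbb B(s,R)$ into $\mathcal G$ and moves a vector by at most $2/G$ in $\ell_1$ norm. Let $h^*$ be the rounding of $\beta^*$. Then $Q_\beta(h^*-\beta^*)\le1$ whenever $\|\beta\|_1\le R$.

**Lemma 1.** *For all real $\theta$ and $u$,*
$$e^{-|u|}b''(\theta)\le b''(\theta+u)\le e^{|u|}b''(\theta),\tag{S.1}$$
$$\frac{b''(\theta)u^2}{2+|u|}\le b(\theta+u)-b(\theta)-b'(\theta)u\le\frac{e^{|u|}}2b''(\theta)u^2,\tag{S.2}$$
$$d(\theta,\theta+u)\ge\tfrac1{30}\max\{b''(\theta),b''(\theta+u)\}\min(u^2,1).\tag{S.3}$$
*Moreover, $d$ does not decrease when the interval between its arguments is enlarged.*

*Proof.* Integrating $|(\log b'')'|\le1$ gives (S.1). The middle term of (S.2) equals $u^2\int_0^1(1-t)b''(\theta+tu)\,dt$. Apply (S.1) and the inequality $e^{-a}+a-1\ge a^2/(2+a)$ for $a\ge0$.

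Next,
$$d(\theta,\theta+u)=\frac{u^2}2\int_0^1\min(t,1-t)\,b''(\theta+tu)\,dt .$$
The range $t\le\frac12\min(1,1/|u|)$ contributes at least $e^{-1/2}b''(\theta)\min(u^2,1)/16$. Symmetry of $d$ gives (S.3). The last claim follows from $\partial_\theta d(\theta,\theta')=\frac12\{b'(\theta)-b'((\theta+\theta')/2)\}$. ∎

**Lemma 2.** *Let $\mathcal F\subset\mathbb R^p$ be finite and nonrandom. With probability at least $1-1/N$, every $\beta\in\mathcal F$ satisfies*
$$D(\beta)\le\tfrac12\{\mathcal L(\beta)-\mathcal L(\beta^*)\}+\log(N|\mathcal F|).$$

*Proof.* We have $\mathbb E\exp[-\frac12\{\mathcal L(\beta)-\mathcal L(\beta^*)\}]=e^{-D(\beta)}$. Apply Markov's inequality and a union bound. ∎

**Lemma 3.** *With probability at least $1-1/N$, the gradient of $\mathcal L$ and all local gradients have $\ell_\infty$ norm at most $G$ on $\{\|\beta\|_1\le R\}$. Outside a further event of probability $1/N$, every query, made at a point $\beta$, satisfies*
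$$|\langle\hat g-\nabla\mathcal L(\beta),v\rangle|\le1,\qquad|\hat Q(v)-Q_\beta(v)|\le0.01\,Q_\beta(v)+1\qquad\text{for all }v\in\mathcal G-\beta.\tag{S.4}$$

*Proof.* By Markov's inequality, $\sum_i|y_i-b'(\theta_i^*)|\le N^2\bar b$ with probability at least $1-1/N$. The gradients are then bounded by $N^2\bar b+2NR\bar b\le G$, so truncation is inactive.

Condition on the data and on the earlier queries. For a fixed $v$, the unrounded sketch has relative error above $0.01$ with probability at most $2e^{-cr_0}$ (Achlioptas 2003). Take a union bound over $\mathcal G$ and over the $O(R\ell)$ queries. Finally, $m$, $r_0$, $\|v\|_1$ and all transmitted numbers are at most $e^{O(\ell)}$. Rounding to $O(\ell)$ bits therefore changes each quantity in (S.4) by at most 1. ∎

*Proof of Proposition 1.* Let $h$ be the rounding of a pooled minimizer. On the first event of Lemma 3, $\mathcal L(h)\le\mathcal L(\beta^*)+2$. Lemma 2 with $\mathcal F=\mathcal G$ gives $D(h)\le1+\Lambda$. Since $|\partial_\theta d|\le R\bar b$ on $[-R,R]^2$, rounding changes $D$ by at most 1. ∎

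### S2. Proofs of Theorems 1 and 2

We work on the events of Lemma 3.

*Proof of Theorem 1.* The vector $\beta_t$ is a convex combination of $0,h_0,\dots,h_{t-1}$, so it lies in $\mathbb B(st,R)$. Fix $t$. Write $Q=Q_{\beta_t}$, $v=h_t-\beta_t$ and $v^*=h^*-\beta_t$, and let $F(\cdot)=\langle\hat g,\cdot\rangle+2\tau\hat Q(\cdot)$.

Since $|\tau x_i^\top v|\le1/5$, the upper bound in (S.2) and then (S.4) give
$$\mathcal L(\beta_{t+1})-\mathcal L(\beta_t)\le\tau\{\langle\nabla\mathcal L(\beta_t),v\rangle+\tau Q(v)\}\le\tau\{F(v)+2\}.$$
Also $|x_i^\top v^*|\le2R$ and $2.02\tau\le1/(2+2R)$. By the choice of $h_t$, (S.4) and the lower bound in (S.2),
$$F(v)\le F(v^*)\le\langle\nabla\mathcal L(\beta_t),v^*\rangle+2.02\,\tau Q(v^*)+2\le\mathcal L(h^*)-\mathcal L(\beta_t)+2 .$$

Thus $\Gamma_t=\mathcal L(\beta_t)-\mathcal L(h^*)$ obeys $\Gamma_{t+1}\le(1-\tau)\Gamma_t+4\tau$. As $\Gamma_0\le GR$, we obtain $\Gamma_T\le5$ and $\mathcal L(\beta_T)\le\mathcal L(\beta^*)+7$.

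The vector $\beta_T$ ranges over a nonrandom set of size at most $|\mathcal G|^T$. Lemma 2 gives $D(\beta_T)\le4+T\Lambda$. ∎

*Proof of Theorem 2.* Write $\|v\|^2=Q_{\beta^*}(v)$ and $f=\beta_T$.

**Pruning.** For $|u|\le2R$ we have $u^2\le4R^2\min(u^2,1)$. Hence (S.3) gives $Q_f(\beta^*-f)\le120R^2D(f)$. The choice of $h^{(0)}$, (S.4) and the triangle inequality then give
$$Q_f(h^{(0)}-h^*)\lesssim R^2D(f)+1.$$
Next,
$$b''(\theta_i^*)\le e\,b''(x_i^\top f)+30\,d(x_i^\top f,\theta_i^*).$$
This follows from (S.1) if $|x_i^\top f-\theta_i^*|\le1$, and from (S.3) otherwise. Consequently,
$$\|h^{(0)}-h^*\|^2\le e\,Q_f(h^{(0)}-h^*)+120R^2D(f)\lesssim sR^3\ell^2 .$$
By (A3), $\|h^{(0)}-h^*\|_1^2\le2s\|h^{(0)}-h^*\|^2/\lambda\le400^{-2}$.

So $h^*\in\mathcal G_0$, and every point of $\mathcal G_0$ is within $3/400$ of $\beta^*$ in $\ell_1$ norm. By (S.1), throughout this neighborhood each $b''(x_i^\top\beta)$ is within 1% of $b''(\theta_i^*)$.

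**The score.** If $\|z\|_1\le1$, then the moment generating function of the exponential family and (S.2) give
$$\mathbb E\exp\{\pm\tfrac14\langle\nabla\mathcal L(\beta^*),z\rangle\}\le\exp(\|z\|^2/16).$$
Hence, with probability at least $1-2/N$,
$$|\langle\nabla\mathcal L(\beta^*),z\rangle|\le\tfrac14\|z\|^2+4\Lambda\quad\text{for all }z\in\mathcal G-\beta^*\text{ with }\|z\|_1\le1.\tag{S.5}$$

**Refining.** Put $a_t=h^{(t)}-\beta^*$. For $h\in\mathcal G_0$ put $z=h-\beta^*$. Write $\nabla\mathcal L(h^{(t)})-\nabla\mathcal L(\beta^*)$ as an integral of Hessians applied to $a_t$. By (S.4) and the 1% bound, the objective of Stage 3 equals
$$\langle\nabla\mathcal L(\beta^*),z-a_t\rangle+\tfrac12\|z\|^2-\tfrac12\|a_t\|^2$$
up to an error of at most
$$0.01\|a_t\|\,\|z-a_t\|+0.0101\|z-a_t\|^2+2\le0.04(\|a_t\|^2+\|z\|^2)+2 .$$

Compare the objective at $h^{(t+1)}$ and at $h^*$, using (S.5) and $\|h^*-\beta^*\|\le1$. This gives
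$$0.21\|a_{t+1}\|^2\le0.08\|a_t\|^2+8\Lambda+5 .$$
Since $\|a_0\|^2\le GR$, it follows that $\|a_{T'}\|^2\lesssim\Lambda$.

The integral formula for $d$ gives $D(\hat\beta)\le\|a_{T'}\|^2$, and (A3) gives the $\ell_2$ bound. Under the minimum signal condition, $\hat\beta$ is nonzero on all of $\mathcal A^*$. It has at most $s$ nonzero coordinates, so its support is $\mathcal A^*$.

In linear regression $b''$ is constant and (S.5) needs no restriction on $\|z\|_1$. The refining argument then applies on all of $\mathcal G$, which proves the last assertion. ∎

### S3. A Communication Lemma

Both lower bounds reduce to the following problem. Put $\eta=1/\lceil\log_2(100N)\rceil$. Observation $i$ consists of a variable $W_i$ and finitely many bits $u_{ij}$. Under $P_0$, the $W_i$ are i.i.d. The bits are independent of the $W_i$ and of each other, with $P_0(u_{ij}=0)=\eta$.

Each $\omega$ in a finite set $\Omega$ specifies a set $\mathcal K_\omega$ and a column $j(\omega)$. We require that $P_0(W_i\in\mathcal K_\omega)\le1/n$ and that the sets $\mathcal K_\omega\times\{j(\omega)\}$ be pairwise disjoint. The law $P_\omega$ is obtained from $P_0$ by setting $u_{i,j(\omega)}=1$ whenever $W_i\in\mathcal K_\omega$.

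**Lemma 4.** *If $|\Omega|\ge10^5$, then every protocol of cost at most $|\Omega|/1000$ with output $\hat\omega\in\Omega$ satisfies*
$$\frac1{|\Omega|}\sum_\omega P_\omega(\hat\omega=\omega)\le0.2.$$

The proof uses the information-complexity method of Bar-Yossef et al. (2004). Step 2 is an inequality of Jayram (2009), which Braverman et al. (2016) also used. We include its proof.

*Proof.* Append $\hat\omega$ to the board, and call the result $\Pi$. It has at most $|\Omega|/500$ bits.

Call $\omega$ *regular* if no machine holds more than $1/\eta$ observations with $W_i\in\mathcal K_\omega$. A given $\omega$ is irregular with probability at most $m/(1/\eta+1)!\le0.01$. The law of the $W_i$ is the same under every $P_\omega$, so we may condition on them and on all coins.

**Step 1: One machine.** Let $E_{\omega k}$ be the event that the bits on machine $k$ forced by $\omega$ all equal 1. These events concern disjoint sets of bits, so they are independent under $P_0$. With mutual information computed under $P_0$,
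$$\sum_{\omega,k}I(1_{E_{\omega k}};\Pi)\le H(\Pi)\le|\Omega|\log2/500.\tag{S.6}$$

Fix a regular $\omega$. Then $P_0(E_{\omega k})\ge(1-\eta)^{1/\eta}\ge1/4$. Forcing the bits on machine $k$ is the same as conditioning on $E_{\omega k}$. Put
$$\rho_k=P_0(E_{\omega k}\mid\Pi)/P_0(E_{\omega k}).$$
The inputs that produce a given board form a product set across machines. Hence forcing only on the machines in $S\subseteq[m]$ gives $\Pi$ the likelihood ratio $\prod_{k\in S}\rho_k$.

Define $f_S=\prod_{k\in S}\rho_k^{1/2}$ and $\Delta(S)=1-\mathbb E_0f_S$, noting that $\mathbb E_0f_S^2=1$. The inequality $\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')$, applied to Bernoulli laws, gives
$$\Delta(\{k\})=\tfrac12\mathbb E_0(\sqrt{\rho_k}-1)^2\le2I(1_{E_{\omega k}};\Pi).$$

**Step 2: All machines.** For disjoint sets $S_1,\dots,S_a$,
$$0\le\mathbb E_0\Big\{\sum_{i=1}^a(f_{S_i}-1)\Big\}^2=2a\sum_i\Delta(S_i)-2\sum_{i<j}\Delta(S_i\cup S_j).$$
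For even $a$, a random perfect matching contains each pair with probability $1/(a-1)$. Some way of merging the sets in pairs therefore multiplies $\sum_i\Delta(S_i)$ by at most $a/(a-1)$.

Add empty machines until $m$ is a power of two, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,
$$\Delta([m])\le8\sum_kI(1_{E_{\omega k}};\Pi).$$

**Step 3: Averaging.** The total variation distance between the laws of $\Pi$ under $P_\omega$ and $P_0$ is at most $\{2\Delta([m])\}^{1/2}$. Also $\sum_\omega P_0(\hat\omega=\omega)=1$. By (S.6) and the Cauchy–Schwarz inequality, the average success probability is at most
$$|\Omega|^{-1}+0.01+(16\log2/500)^{1/2}<0.2.\qquad∎$$

We will use two facts about logistic and Poisson regression. First, $\mathbb P(y\ne0\mid x)\le\exp(x^\top\beta^*)$. Secondly, $d(0,\theta)\ge\min(\theta^2,1)/120$ by (S.3).

### S4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We construct many subsets that fit almost every observation. Only one of them fits all observations.

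**The coefficients.** Divide the coordinates into $s$ blocks: $g$ key blocks of size $q$, one large block of size $p'\ge p/2$, and $s-g-1$ singletons. Let $\Omega=[q]^g\times[p']$ and put
$$\gamma=4\sqrt\varphi,\qquad a_1=\log(200gqN/U),\qquad a_2=\log(100N/U).$$
For $\omega=(\sigma,j)$, the vector $\beta^\omega$ has one nonzero entry in each block:

- the value $a_1/(1-\gamma)$ at position $\sigma_l$ of key block $l$;
- the value $a_2/(1-\gamma)$ at position $j$ of the large block;
- the value $1/s$ on each singleton.

Since $ga_1+a_2=\log(100N)+g\log(200gN/U)$, we have $\beta^\omega\in\mathbb B(s,R)$.

**The design.** A covariate vector is of one of two types, each with probability $1/2$.

A *block row* chooses a block uniformly. It equals minus the indicator of that block, divided by the larger of 1 and the block's coefficient. Its linear predictor is $-1$ or $-1/s$, whatever $\omega$ is.

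A *pattern row* draws a key $\kappa$ uniformly from $[q]^g$ and independent bits $u_1,\dots,u_{p'}$, each equal to zero with probability $\eta$. If $\kappa=\sigma$, then $u_j$ is reset to 1. Define $z\in\{0,1\}^p$ as follows. In key block $l$, it is 1 except at position $\kappa_l$. On the large block it equals $u$, and on the singletons it is 0. Set $x_a=-z_aw_a$ for $a\in[p]$, where the $w_a$ are independent and uniform on $\{1-\gamma,1\}$.

The response follows the GLM with coefficient $\beta^\omega$.

Outside the singletons, $\mathbb Ez_a\ge1/2$ and $\operatorname{Var}(w_a)=\gamma^2/4$. The pattern rows thus contribute at least $\gamma^2/16=\varphi$ times the identity to $\mathbb E\,xx^\top$ on those coordinates. The block rows contribute $1/(2s)\ge\varphi$ on each singleton. So the law lies in $\mathcal P(s,R,\varphi)$.

**The responses hide $\omega$.** If the key of a pattern row differs from $\sigma$ in $l\ge1$ places, its linear predictor is at most $-la_1$. If the key equals $\sigma$, the predictor is at most $-a_2$. The probability that some pattern row has a nonzero response is therefore at most
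$$\frac NU\big\{(1+qe^{-a_1})^g-1+e^{-a_2}\big\}\le0.02 .$$

Set all these responses to zero. The data are now a function of an instance of Lemma 4. The variable $W_i$ contains the row type, the key, the weights $w$, and the block and response of a block row. The set $\mathcal K_{(\sigma,j)}$ consists of the pattern rows with key $\sigma$, and it has probability at most $1/U\le1/n$.

We have $|\Omega|\ge Up/2$, and $\operatorname{supp}(\beta^\omega)$ determines $\omega$. By Lemma 4, for any protocol of cost at most $Up/2000$, there is an $\omega$ under which it returns this support with probability at most $0.22$.

**Wrong subsets have large error.** Fix this $\omega$. For each $(\sigma',j')\ne\omega$, the expected number of pattern rows with $\kappa=\sigma'$ and $u_{j'}=0$ is $N\eta/(2U)$. This is at least $8\log(2N^2p)$ when $c$ is small.

By Chernoff's bound, with probability at least $1-1/N$, all these counts are at least $N\eta/(4U)$ and each block has at least $N/(4s)$ block rows. On this event, let $\beta$ be $s$-sparse with the wrong support. There are two cases.

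If $\beta$ vanishes on a block, its linear predictor is zero on that block's rows. Hence $D(\beta)\ge N/(480s^3)\ge N/(480U)$.

Otherwise $\beta$ has exactly one nonzero entry in each block, and its support corresponds to some $(\sigma',j')\ne\omega$. On the pattern rows with $\kappa=\sigma'$ and $u_{j'}=0$, every selected covariate is zero, while the true predictor is at most $-1$. Hence $D(\beta)\ge N\eta/(480U)$.

Since $\eta\gtrsim1/\log N$, both assertions follow. ∎

*Proof of Theorem 4.* In this regime $\ell\le C\log p$.

(1) By Hoeffding's inequality, with probability at least $1-1/N$, the matrix $N^{-1}\sum_ix_ix_i^\top$ is entrywise within $C(\ell/N)^{1/2}$ of its mean. For large $N$, its $2s$-sparse eigenvalues are then at least $\varphi/2$, where $\varphi=1/(64s\log^2N)$.

In both models, $b''\ge e^{-R}/4$ on $[-R,R]$. So the inequality in (A3) holds with
$$\lambda=N\varphi e^{-R}/8\ge\varphi(\log N)^C/8 .$$
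This exceeds $C_0s^2R^3\ell^2$ when $C$ is large. Apply Theorem 2 and Remark 1.

(2) Apply Theorem 3 with $g=K+1$ and $q=\lfloor\{N/(\log N)^{2K+3}\}^{1/g}\rfloor$. Then $U=(1-o(1))N/(\log N)^{2K+3}$, and the conditions on $s$, $p$ and $U$ hold for large $N$. The required signal strength is $\log N+O(\log\log N)$.

The resulting lower bound on $D$ is $c(\log N)^{2K+2}\ge s\log p\,\log N$. It exceeds the bound of Proposition 1, so the last assertion of Theorem 3 shows that pooled selection returns $\mathcal A^*$. ∎

### S5. Proof of Theorem 5

The variables will encode local views of a binary string, as in hardness proofs for sparse linear systems (Amaldi & Kann 1998). We will show that a sparse model that fits well gives consistent local distributions of low entropy. The next lemma extracts a string from them. It is a form of correlation rounding (Barak et al. 2011; Raghavendra & Tan 2012).

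**Lemma 5.** *Let $t,r\ge1$ and $w=t+r\le\nu$. For each $w$-subset $S$ of $[\nu]$, let $\pi_S$ be a distribution on $\{0,1\}^S$. Suppose that any two of these have the same marginal on the intersection of their index sets, and that their average entropy is at most $\mathsf H$. Then some $\kappa\in\{0,1\}^\nu$ satisfies*
$$\mathbb E_{S'}\pi_{S'}(\kappa_{S'})\ge e^{-(1+r/t)\mathsf H},$$
*where $S'$ is a uniform $r$-subset and $\pi_{S'}$ is the common marginal on it.*

*Proof.* Let $H_j$ be the average of $H(\pi_A)$ over $j$-subsets $A$. Conditioning reduces entropy, so the nonnegative increments $H_{j+1}-H_j$ do not increase with $j$. Hence $H_{t+1}-H_t\le H_t/t$ and $H_t\le\mathsf H$.

For a $t$-subset $A$, let $\mu_A$ be the following law of $\kappa$. Draw $\kappa_A$ from $\pi_A$. Then draw the other coordinates independently, taking $\kappa_i$ from $\pi_{A\cup\{i\}}(\cdot\mid\kappa_A)$. For any $r$-subset $S'$, Jensen's inequality gives
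$$\begin{aligned}\mathbb E_{\kappa\sim\mu_A}\pi_{S'}(\kappa_{S'})&\ge\mathbb E_{\kappa\sim\mu_A}\pi_{A\cup S'}(\kappa_{A\cup S'})=\mathbb E_{a\sim\pi_{A\cup S'}}\,\mu_A(\kappa_{A\cup S'}=a)\\&\ge\exp\Big[-H(\pi_A)-\sum_{i\in S'\setminus A}\{H(\pi_{A\cup\{i\}})-H(\pi_A)\}\Big].\end{aligned}$$
Average over independent uniform $A$ and $S'$. The mean of the exponent is at least $-H_t-r(H_{t+1}-H_t)\ge-(1+r/t)\mathsf H$. A second use of Jensen's inequality completes the proof. ∎

*Proof of Theorem 5.* Throughout, $N$ is large in terms of $\varepsilon$.

**Parameters.** Let $\mathsf h$ be the binary entropy function in bits. Choose $\zeta\in(0,1/4)$ with $\mathsf h(2\zeta)+\zeta\le\varepsilon/25$. Put
$$c=\zeta^3/10,\qquad L=\log(100N),\qquad\nu=\lfloor(1-\varepsilon/2)\log_2N\rfloor .$$
In part (1), let $\delta=L/(R-2L)$. In part (2), let $\delta=L/(N^c-2L)$ and $\alpha=N^{c/2}$. In both parts $\delta\le1/48$ and
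$$6\alpha\le(4\delta)^{-(1-\varepsilon)}.\tag{S.7}$$

Set $r=\lceil\zeta^{-1}\log(1/\delta)\rceil$, $t=\lceil r/\zeta\rceil$ and $w=t+r$. Then $w\le\zeta\nu$. With $J=\binom\nu w$, put $s=J+1$ and $p=J2^w+1$. These satisfy $\max(7,1/\delta)\le p\le N^{\varepsilon/20}$.

**The coefficients.** There is one coordinate numbered 0. The other coordinates are the pairs $(S,a)$ with $|S|=w$ and $a\in\{0,1\}^S$. For $\sigma\in\{0,1\}^\nu$, define
$$\pi^\sigma_{S,a}=1\{\sigma_S=a\}/J,\qquad\beta^\sigma=V\cdot(-2\delta,\pi^\sigma).$$
Here $V=L/\delta$ in part (1), and $V=2Lp^3$ in part (2). In both parts $V\delta\ge L$ and $\beta^\sigma\in\mathbb B(s,R)$. In part (1), $\|\beta^\sigma\|_1=R$.

Let $\mathcal E$ be the affine hull of all the $\beta^\sigma$. Let $\mathsf P$ be the orthogonal projection onto the complement of its direction space.

The true $\sigma$ will lie in a set $\Omega$ whose pairwise Hamming distances exceed $2\zeta\nu$. A greedy choice gives $|\Omega|\ge2^{\nu(1-\mathsf h(2\zeta))}\ge1000N^{1-\varepsilon}$.

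**The design.** We use three kinds of vectors, all with entries in $[-1,1]$.

- The $p$ *calibration vectors* are $\mathsf Pe_j/(2V)$. Their true predictors lie in $[-1,1]$ and do not depend on $\sigma$.
- The $p-1$ *sign vectors* are $Le_0/(2V\delta)-e_j$ for $j\ne0$. Their true predictors are at most $-L$.
- The *test vector* of $\kappa\in\{0,1\}^\nu$ is $(1,\chi^\kappa)$. Here $\chi^\kappa_{S,a}$ is the fraction of $r$-subsets of $S$ on which $a$ agrees with $\kappa$.

Call $\kappa$ *far* if its distance from $\sigma$ exceeds $\zeta\nu$. In that case $\langle\chi^\kappa,\pi^\sigma\rangle\le(1-\zeta)^r\le\delta$, so the true predictor of its test vector is at most $-L$.

With probability $1/2$, take $x$ uniformly from the list of calibration and sign vectors. Otherwise draw a uniform $\kappa$ and a bit $u$ that is zero with probability $\eta$, and reset $u$ to 1 if $\kappa$ is not far. Take $x=(1,\chi^\kappa)$ if $u=0$, and $x=0$ if $u=1$.

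With probability at least $0.99$, every sign vector and test vector in the sample has response zero. After setting those responses to zero, the data are a function of an instance of Lemma 4 with one bit per observation. The responses at the calibration vectors and at $x=0$ are included in $W_i$.

The balls of radius $\zeta\nu$ about the points of $\Omega$ are disjoint. Each has probability at most $2^{-\nu(1-\mathsf h(\zeta))}\le1/n$. By Lemma 4, any protocol of cost at most $N^{1-\varepsilon}$ identifies some $\sigma\in\Omega$ with probability at most $0.21$.

By Chernoff's bound, the following event has probability at least $0.99$. Every calibration and sign vector occurs at least $N/(8p)$ times, and every far test vector occurs at least $N\eta2^{-\nu}/4$ times. Put
$$D_0=N\eta2^{-\nu}/500\ge N^{\varepsilon/3}.$$
It remains to show that, on this event, any permitted output with $D(\hat\beta)\le D_0$ determines $\sigma$.

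By Lemma 1, a nonnegative fitted predictor at a sign vector or a far test vector costs at least $1/120$ per occurrence. Therefore
$$x^\top\hat\beta<0\quad\text{for every sign vector and every far test vector }x.\tag{S.8}$$

**The output is close to a consistent family.** Write $\hat\beta=V\cdot(\hat a,\hat\pi)$. At a calibration vector, (S.3) shows that an error $u$ in the predictor costs at least $\min(u^2,1)/160$ per occurrence. Hence $u^2\le3p2^{-\nu}$, and
$$\|\mathsf P(\hat\beta-\beta^\sigma)\|_1\le2Vp\,(3p2^{-\nu})^{1/2}\le Vp^{-3}.$$
So there is a point $V\cdot(-2\delta,\tilde\pi)\in\mathcal E$ with
$$|\hat a+2\delta|+\|\hat\pi-\tilde\pi\|_1\le p^{-3},\qquad\sum_j\tilde\pi_j=1 .$$

We claim that $\hat\pi_j\ge-p^{-3}$ for every $j$. In part (1), the constraint $\|\hat\beta\|_1\le R$ gives $\|\hat\pi\|_1\le1+p^{-3}$, while $\sum_j\hat\pi_j\ge1-p^{-3}$. The negative entries thus have total size at most $p^{-3}$. In part (2), (S.8) gives $\hat\pi_j>L\hat a/(2V\delta)\ge-2L/V=-p^{-3}$.

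It follows that $\tilde\pi_j\ge-2p^{-3}$ and $\|\tilde\pi\|_1\le2$. Let $\bar\pi$ be the uniform probability vector, which is the average of all the $\pi^\sigma$. Set
$$\pi=(1-2p^{-2})\tilde\pi+2p^{-2}\bar\pi .$$
Then $\pi$ is nonnegative, lies in the affine hull of the $\pi^\sigma$, and satisfies $\|\pi-\hat\pi\|_1\le7p^{-2}\le1/p$.

Define $\pi_S(a)=J\pi_{S,a}$. These are probability distributions with consistent marginals, because the defining linear equations hold for every $\pi^\sigma$.

**Sparsity identifies $\sigma$.** The vector $\pi$ puts mass at least $1-1/p$ on $\operatorname{supp}(\hat\pi)$, which has at most $2\alpha J$ elements. Therefore
$$H(\pi)\le\log2+\log(2\alpha J)+p^{-1}\log p\le\log(6\alpha J).$$
Since $H(\pi)=\log J+\mathbb E_SH(\pi_S)$, the average local entropy is at most $\log(6\alpha)$.

By Lemma 5, (S.7) and $r/t\le\zeta\le\varepsilon$, some $\kappa$ has
$$\langle\chi^\kappa,\pi\rangle=\mathbb E_{S'}\pi_{S'}(\kappa_{S'})\ge4\delta .$$
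The fitted predictor at its test vector is at least $V(-2\delta-p^{-3}+4\delta-p^{-1})\ge0$.

Machine 1 can thus find a $\kappa$ whose test vector has a nonnegative fitted predictor. By (S.8), any such $\kappa$ is within distance $\zeta\nu$ of $\sigma$, so its nearest point in $\Omega$ is $\sigma$.

For some $\sigma$, this decoding succeeds with probability at most $0.21$. For that $\sigma$, $\mathbb P\{D(\hat\beta)\le D_0\}\le0.22$. ∎
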